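# Identifying Causal Relations on Mixed Data under Arbitrary Hidden Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hidden common causes are a basic obstacle to learning causal relations from observational data. Qin, Wang, and Zhou studied the causal direction between a continuous and a discrete variable, assuming invertible mechanisms and noise that is independent of the cause. In this paper, we drop independence and weaken invertibility to a countability condition. We give a necessary and sufficient condition under which the two directions remain mutually exclusive, and show that it also identifies the effect of the continuous variable. For a regular class of additive noises with characteristic function $e^{-\theta(|t|)}$, the condition is exactly $\int_1^\infty\theta(t)t^{-2}dt=\infty$. Further, for tree-structured models with any number of variables, an unknown graph, and hidden confounders, we express the effects of the continuous variables through the observational density. No faithfulness or genericity is assumed. We also correct the original theorem and give a test of direction with an optimal rate exponent.

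## 1 Introduction

When experiments are unavailable, causal relations have to be inferred from an observational distribution [1]. Structural Equation Models (SEMs) make this possible by restricting the mechanisms until only one direction fits the data [2, 3].

Qin et al. [4] found that a difference in variable types can supply such a restriction. Their main theorem [4, Thm. 4.1] concerns a discrete $X$ and a continuous $Y$ that are dependent. It states that, under continuity and positivity conditions, the models
$$Y=f(X,U),\quad X\perp\!\!\!\perp U\qquad\text{and}\qquad X=g(Y,V),\quad Y\perp\!\!\!\perp V$$
cannot both hold if $V$ is integer-valued and $f,g$ are invertible in the noise. This result underlies their Tree-Structured Causal Model (TSCM).

The independence assumptions, however, exclude hidden common causes, and the argument depends on them. It uses the fact that $\Pr(X=x\mid Y=y)$ takes countably many values in the second model. A single binary confounder of $Y$ and $V$ destroys this property.

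In this paper, we show that a different countability survives confounding: the joint density is pieced together from countably many functions, and the integral of each is an interventional probability. Identifiability then depends on whether a piece of such a function determines its integral. Our contributions are as follows:

1. We characterize exactly when the two directions exclude each other under arbitrary confounding (Thms. 4.1 and 4.2). We also show that [4, Thm. 4.1] needs an additional hypothesis, and we extend the corrected statement (Prop. 4.1 and Thm. 4.3).
2. We identify the effects of continuous variables in multivariate tree-structured models whose graph, partitions, noise densities, and confounders are unknown (Thm. 4.4).
3. For Gaussian noise and bounded shifts, we give a test that detects effects of size $m^{-1/4+o(1)}$ from $m$ samples, and prove that the exponent is optimal (Thm. 5.1).

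## 2 Related Work

Most identifiability results for mixed data concern models without hidden common causes. Wei et al. [5] and Zeng et al. [6] studied linear models. Yao et al. [7] treated nonlinear additive noise models. Maeda et al. [8] used monotonicity of density ratios, and named latent confounding as a limitation. Mishra and Mitra [9] considered ordinal and exponential-family variables. These works generate discrete effects by thresholding continuous noise or through a parametric link. Such mechanisms generally lie outside both the class in [4] and ours.

Confounding has been addressed under other restrictions. Hoyer et al. [10] and Chen et al. [11] used linearity and non-Gaussianity. Zou et al. [12] used heteroscedasticity. Kobayashi et al. [13] detected common causes in mixed data by comparing code lengths.

The ideas closest to ours come from regression discontinuity designs, in which a jump at a known cutoff identifies a local effect [14]. Lee [15] derived the required continuity from noise in the running variable, and Dong and Lewbel [16] extrapolated from the cutoff using derivatives. Eckles et al. [17] used noise of known density to balance a latent confounder, and noted that Gaussian noise permits point identification. The idea that such noise overcomes confounding at a threshold is therefore not ours. Those works take the causal direction and the cutoff as given, whereas here both are unknown. Analytic continuation of Gaussian mixtures through piecewise affine maps was used by Kivva et al. [18] to identify generative models. Our Fourier tools are due to Beurling [19, 20] and Ingham [21].

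## 3 Model Definition

All functions are measurable, and "a.e." refers to Lebesgue measure. A *discrete* variable takes values in a countable set and may be numerical or categorical. We write $\hat q(t)=\int e^{ity}q(y)\,dy$.

**Definition 3.1.** (Fibers) *The* fibers *of a discrete-valued mechanism $g(z,v)$ are the sets $A(x,z)=\{v:g(z,v)=x\}$. The mechanism is* countably fibered *if only countably many distinct sets occur as $x$ and $z$ vary.*

For integer-valued noise, this holds whenever each $g(z,\cdot)$ is invertible, finite-to-one, or monotone. For noise with finitely many values, it always holds. For arbitrary noise, it holds for every tree $g(z,v)=\sum_l\mathbb I_{\mathcal R^l}(z)g^l(v)$ with a countable partition $\{\mathcal R^l\}$. Thus it covers all the discrete and categorical mechanisms in the identifiability results of [4].

**Definition 3.2.** (Descriptions) *Let $X$ be discrete, let $Y\in\mathbb R^c$, and let $\mathcal K$ be a family of strictly positive probability densities on $\mathbb R^c$. A* forward description *of $\mathcal L(X,Y)$ is a model*
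$$Y=f(X,U)\tag{3.1}$$
*that generates this law, with any joint law of $(X,U)$. It is* $\mathcal K$-regular *if $Y$ given $X=x$ has a density in $\mathcal K$ whenever $\Pr(X=x)>0$. A* backward description *is a model*
$$X=g(Y,V)\tag{3.2}$$
*that generates the law, with $g$ countably fibered and any joint law of $(Y,V)$. It is* $\mathcal K$-regular *if $Y$ given $V\in A$ has a density in $\mathcal K$ for every fiber $A$ of positive probability. Its* effect *is*
$$\tau(x\mid y)=\Pr(X=x\mid do(Y=y))=\Pr(g(y,V)=x).$$
*It is* active *unless $\tau(\cdot\mid y)$ equals one fixed distribution for a.e. $y$.*

If $V\perp\!\!\!\perp Y$, a regular backward description is active exactly when $X\not\perp\!\!\!\perp Y$. Activity therefore replaces the dependence hypothesis of [4].

The main example is additive noise. Let $H$ be any hidden variable, and let $U\perp\!\!\!\perp H$ have a strictly positive density $k$. The models
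$$X=a(H),\ \ Y=b(X,H)+U\qquad\text{and}\qquad Y=b(H)+U,\ \ X=g(Y,v(H))\tag{3.3}$$
are both regular for the family of location mixtures $\mathcal K_k=\{k*\mu:\mu\text{ a probability measure}\}$. The next definition extends this example to graphs.

**Definition 3.3.** (Confounded TSCM) *Let $\mathcal G$ be a directed acyclic graph on continuous variables $Y=(Y_i)_{i\in C}$ and discrete variables $X=(X_j)_{j\in D}$, with parent sets $\mathbf{PA}_i$. A* confounded TSCM *consists of the equations*
$$Y_i:=\sum_l\mathbb I_{\mathcal R_i^l}(\mathbf{PA}_i)\big(f_i^l(\mathbf{PA}_i)+b_i^l(H)\big)+U_i,\qquad X_j:=g_j(\mathbf{PA}_j,H).\tag{3.4}$$
*Here $\{\mathcal R_i^l\}_l$ is a countable partition of the parental space, the* leaf functions *$f_i^l$ are defined on that whole space, and each $g_j$ is countably fibered. The variables $H$ and $U_i$, $i\in C$, are mutually independent, and $U_i$ has density $k_i$.*

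The hidden variable $H$ may have any dimension and distribution. It may affect every node, and may act differently in each leaf. The TSCM is recovered by setting $b_i^l=0$ and letting $H$ list the independent noises of the discrete nodes.

## 4 Identifiability

We treat two variables first and general graphs afterwards. We begin with a correction.

**Proposition 4.1.** *There are dependent variables $X\in\{0,1\}$ and $Y\sim\mathcal N(0,1)$ such that both of the following hold:*

1. *$Y=f(X,U)$, where $U\sim\mathcal N(0,1)$, $U\perp\!\!\!\perp X$, and each $f(x,\cdot)$ is a homeomorphism of $\mathbb R$.*
2. *$X=g(Y,V)$, where $V\in\mathbb Z$, $V\perp\!\!\!\perp Y$, and each $g(y,\cdot)$ is a bijection of $\mathbb Z$.*

Hence [4, Thm. 4.1] is false as printed. Eq. (A.1) of that paper omits the Jacobian of $f(x,\cdot)^{-1}$, which can be discontinuous. The additive case is unaffected. The theorem becomes true if each $f(x,\cdot)$ is a $C^1$ diffeomorphism, as Thm. 4.3 will show. Some restriction on the conditional densities of $Y$ is thus needed even without confounding. With confounding, the exact restriction is the following.

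**Condition 4.1.** (Rigidity) *If $q,q'\in\mathcal K$ and $q=\lambda q'$ on a set of positive measure for a constant $\lambda$, then $\lambda=1$.*

**Theorem 4.1.** *For any family $\mathcal K$ of strictly positive densities on $\mathbb R^c$, the following are equivalent:*

1. *$\mathcal K$ is rigid.*
2. *Any two $\mathcal K$-regular backward descriptions of the same law have the same effect $\tau(\cdot\mid y)$ for a.e. $y$.*
3. *No law has both a $\mathcal K$-regular forward description and an active $\mathcal K$-regular backward description.*

*If $\mathcal K$ is not rigid, statement 3 already fails with binary $X$, invertible $g(y,\cdot)$, $X\not\perp\!\!\!\perp Y$, and $U\perp\!\!\!\perp X$.*

**Remark 4.1.** The family of all strictly positive real-analytic densities is rigid, so the noise law need not be known. The theorem separates an active $Y\to X$ from both $X\to Y$ and pure confounding. The last two cannot be separated from each other, since a confounder may contain a copy of $X$.

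We next decide rigidity for additive noise on $\mathbb R$. A *weight* is a nondecreasing function $\theta:[0,\infty)\to[0,\infty)$ such that $s\mapsto\theta(e^s)$ is convex. Let $\mathcal Q_\theta$ be the linear space of continuous integrable functions $q$ with $|\hat q(t)|\le Ke^{-\theta(a|t|)}$ for some $K,a>0$, which may depend on $q$.

**Condition 4.2.** *The weight $\theta$ satisfies $\int_1^\infty\theta(t)\,t^{-2}\,dt=\infty$.*

**Theorem 4.2.** *Let $k$ be a bounded, continuous, strictly positive density with $\hat k(t)=e^{-\theta(|t|)}$ for a weight $\theta$.*

1. *If Cond. 4.2 holds, the strictly positive densities in $\mathcal Q_\theta$ form a rigid family. This family contains $\mathcal K_k$ and all its rescalings.*
2. *If Cond. 4.2 fails, $\mathcal K_k$ is not rigid. Some law is then generated by both models in Eq. (3.3) with noise density $k$, where the second model is active and $g$ is a tree with one split.*

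**Remark 4.2.** The direction is thus identifiable under arbitrary confounding for Gaussian, logistic, and Cauchy noise, but not for Laplace noise. For symmetric $\alpha$-stable noise, $\theta(t)=t^\alpha$, and identifiability holds exactly when $\alpha\ge1$. In particular, an infinitely differentiable noise density is not enough.

**Remark 4.3.** Countably many fibers cannot be weakened to countably many noise values. Let $X$ be a fair bit, let $Y=X+U$ with independent Gaussian $U$, and put $h(y)=\Pr(X=1\mid Y=y)$. Take $V\perp\!\!\!\perp Y$ with $\Pr(V=v)=2^{-v}$ for $v\ge1$, and let $g(y,v)$ be the $v$-th binary digit of $h(y)$. Then $\Pr(g(y,V)=1)=h(y)$, so the model is reversible although all the densities involved are analytic.

In two important cases, continuity can replace rigidity. Let $\mathcal C$ be the family of continuous, strictly positive densities on $\mathbb R^c$.

**Theorem 4.3.** *Suppose that a law has a $\mathcal C$-regular forward description. Then a $\mathcal C$-regular backward description of it is not active in either of the following cases:*

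1. *$V\perp\!\!\!\perp Y$, and either $g$ has finitely many fibers, or $V$ is discrete and the fibers have bounded size.*
2. *$X,V\in\mathbb Z$, $g(y,v)=g_0(y)+v$, and the densities of $Y$ given $V=v$ are uniformly bounded.*

**Remark 4.4.** Case 1 contains the corrected [4, Thm. 4.1], in which the fibers are singletons, as well as [4, Cor. 4.1 and Thm. 4.2]. Case 2 shows that, for the additive discrete mechanisms of the TSCM, the two models in Eq. (3.3) exclude each other for every bounded, continuous, strictly positive $k$ and every confounder.

We now turn to the multivariate case.

**Condition 4.3.** *The weight $\theta$ satisfies Cond. 4.2, every $k_i$ belongs to $\mathcal Q_\theta$, and one of the following holds:*

- *(a) The leaf functions are constant in the continuous parents.*
- *(b) The leaf functions are real-analytic in the continuous parents, and $\theta(t)=t$.*
- *(c) The leaf functions are arbitrary, and all edges between continuous nodes follow a given ordering of $C$.*

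Case (b) covers Gaussian noise with linear or sigmoid-network leaves. After refining the partition, it also covers ReLU-network leaves. No case restricts the orientation of edges with a discrete endpoint.

In case (a), let $\Psi$ be the space of functions on $\mathbb R^C$ whose restrictions to all axis-parallel lines belong to $\mathcal Q_\theta$. In case (b), let $\Psi$ be the space of real-analytic functions on $\mathbb R^C$. Let $p(x,y)$ be the observational density. A *branch* of $p(x,\cdot)$ is a member of $\Psi$ that agrees with it on a set of positive measure. Branches depend only on the observational law.

Call $S\subseteq C$ *admissible* if no leaf function of a node in $C\setminus S$ depends on $Y_S$. The partitions may still depend on $Y_S$. The set $C$ is always admissible, and in case (a) every subset is.

**Theorem 4.4.** *Fix $\theta$ and one case of Cond. 4.3. If two confounded TSCMs satisfy it and have the same observational law, then they give the same law of $X$ under $do(Y=y)$ for a.e. $y$. Their graphs, partitions, noise densities, and hidden variables may all differ.*

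*In cases (a) and (b), for each $x$ and a.e. $y$, exactly one branch $\psi_{x,y}$ of $p(x,\cdot)$ takes the value $p(x,y)$ at $y$. For every admissible $S$,*
$$p\big(x,y_{C\setminus S}\mid do(Y_S=y_S)\big)=\int_{\mathbb R^S}\psi_{x,y}(z_S,y_{C\setminus S})\,dz_S\qquad\text{for a.e. }y.\tag{4.5}$$

**Corollary 4.1.** *Consider two models as in Thm. 4.4.*

1. *Let $i\in C$ and $j\in D$. Suppose that, in one model, the law of $X_j$ under $do(Y=y)$ is not a.e. equal to a function of $y_{C\setminus\{i\}}$. Then both graphs contain a directed path from $i$ to $j$ whose intermediate nodes are discrete. In particular, $j$ is an ancestor of $i$ in neither graph.*
2. *Suppose that $D=\emptyset$ and both models have the form $Y_i:=f_i(\mathbf{PA}_i)+b_i(H)+U_i$, where each $f_i$ takes countably many values. Then their functions $f_i$ agree a.e. up to additive constants. If no $f_i$ in either model is a.e. equal to a function of fewer parents, the graphs coincide.*

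**Remark 4.5.** The multivariate result [4, Thm. 4.4] requires independent noises and a bivariate condition on every edge, and Thm. 4.4 requires neither. Its conclusion concerns effects because the full graph cannot be recovered in general (Remark 4.1). By Thm. 4.2, Cond. 4.2 is needed already for two variables. Admissibility is needed too, since a linear Gaussian edge can be absorbed into the confounder.

## 5 Proposed Method

Continuing a function from a small set is often unstable. We show that the direction can nevertheless be tested at a polynomial rate.

Fix $M,\eta>0$ and a value $x$, and let $I=[-\eta,\eta]$. Let $\mathcal P$ be the class of models
$$Y=B+U,\qquad X=g(Y,V),\qquad |B|\le M,\qquad U\sim\mathcal N(0,1),\qquad U\perp\!\!\!\perp(B,V),$$
in which $g(y,\cdot)$ is the same map for all $y\in I$. That is, $I$ lies in one leaf. The dependence between $B$ and $V$ is arbitrary. Put
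$$\Delta=\tau(x\mid0)-\Pr(X=x).$$
Every forward model in Eq. (3.3) with standard normal noise and $|b|\le M$ is represented in $\mathcal P$ by $V=X$ and $g(y,v)=v$, and has $\Delta=0$.

Let $\phi$ be the standard normal density, and let $P_0,P_1,\dots$ be the Legendre polynomials orthonormal in $L^2(I)$. Given i.i.d. data $\{(x^s,y^s)\}_{s=1}^m$, let $n$ be the largest integer with $n!\le\sqrt m$, and compute
$$w_n=\sum_{j=0}^n\Big(\int_{\mathbb R}P_j\phi\Big)P_j,\qquad
\hat\Delta=\frac1m\sum_{s=1}^m\mathbb I(x^s=x)\left(\mathbb I_I(y^s)\frac{w_n(y^s)}{\phi(y^s)}-1\right).\tag{5.6}$$

**Theorem 5.1.** *As $m\to\infty$, $\sup_{\mathcal P}\mathbb E(\hat\Delta-\Delta)^2\le m^{-1/2+o(1)}$. Conversely, there are sequences of forward models and of models in $\mathcal P$ with $|\Delta|\ge m^{-1/4-o(1)}$ whose $m$-sample laws have total variation distance tending to zero.*

For fixed $\epsilon>0$, report $Y\to X$ when $|\hat\Delta|>m^{-1/4+\epsilon}$. By Markov's inequality, the error probability tends to zero uniformly over the forward models and the models with $|\Delta|\ge2m^{-1/4+\epsilon}$. No test achieves this at separation $m^{-1/4-\epsilon}$. If the leaves are unknown, the test can be run on each interval of a fixed finite grid.

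## 6 Conclusion

In this paper, we determine when the asymmetry between continuous and discrete variables survives hidden confounding. When it does, it also identifies the effects of the continuous variables, including in multivariate tree-structured models. We leave open whether Thm. 4.4 holds when the leaf functions are arbitrary and the ordering of the continuous nodes is also unknown.

## A Proofs

### Proof of Proposition 4.1

Let $Y\sim\mathcal N(0,1)$ and $V\sim\mathrm{Bernoulli}(1/3)$ be independent. Let $g(y,\cdot)$ be the transposition of $0$ and $1$ for $y>0$, and the identity otherwise. Put $X=g(Y,V)$. Then $\Pr(X=1\mid Y=y)$ is $2/3$ for $y>0$ and $1/3$ otherwise, so $X\not\perp\!\!\!\perp Y$.

For $x\in\{0,1\}$, the density of $Y$ given $X=x$ is strictly positive. Its distribution function $F_x$ is therefore a homeomorphism from $\mathbb R$ onto $(0,1)$. Let $\Phi$ be the standard normal distribution function and put $U=\Phi^{-1}(F_X(Y))$. Given either value of $X$, the variable $U$ is standard normal, so $U\perp\!\!\!\perp X$. Finally, $Y=f(X,U)$ with $f(x,\cdot)=F_x^{-1}\circ\Phi$. For other integers $x$, set $f(x,u)=u$. □

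### Proof of Theorem 4.1

We first compute the density of a $\mathcal K$-regular backward description. Fix $x$, list the distinct fibers as $A_1,A_2,\dots$, and let $E_n=\{y:A(x,y)=A_n\}$. These sets partition $\mathbb R^c$. To see that they are measurable, choose $v_{nn'}\in A_n\triangle A_{n'}$ for $n'\ne n$. Then $y\in E_n$ exactly when $\mathbb I(g(y,v_{nn'})=x)=\mathbb I_{A_n}(v_{nn'})$ for all $n'\ne n$.

Let $a_n=\Pr(V\in A_n)$. Let $q_n\in\mathcal K$ be the density of $Y$ given $V\in A_n$, chosen arbitrarily if $a_n=0$. For every measurable $W$,
$$\Pr(X=x,Y\in W)=\sum_n\Pr(V\in A_n,\ Y\in W\cap E_n).$$
Hence
$$p(x,y)=a_nq_n(y)\quad\text{and}\quad\tau(x\mid y)=a_n\qquad\text{for a.e. }y\in E_n.\tag{A.1}$$

*1 implies 2.* Mark a second description with primes. If $E_n\cap E'_{n'}$ has positive measure, then $a_nq_n=a'_{n'}q'_{n'}$ a.e. on it. If one coefficient is zero, so is the other, because the densities are positive. Otherwise rigidity gives $a_n=a'_{n'}$. The remaining intersections form a countable family of null sets, so $\tau(x\mid\cdot)=\tau'(x\mid\cdot)$ a.e. There are countably many $x$, and statement 2 follows.

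*2 implies 3.* If a law has a $\mathcal K$-regular forward description, then $V=X$ and $g(y,v)=v$ define a $\mathcal K$-regular backward description with $\tau(x\mid y)=\Pr(X=x)$. By statement 2, every other one has this effect a.e., and is not active.

*3 implies 1.* Suppose that $q_0,q_1\in\mathcal K$ satisfy $q_0=\lambda q_1$ on a set $E$ of positive measure, with $\lambda\ne1$. Then $\lambda>0$ and $q_0\ne q_1$. The complement of $E$ has positive measure, since both densities integrate to one.

Let $\pi_0=1/(1+\lambda)$ and $\pi_1=\lambda/(1+\lambda)$, and consider the law $p(x,y)=\pi_xq_x(y)$, under which $X\not\perp\!\!\!\perp Y$. It has the regular forward description $Y=U_X$, where $U_x\sim q_x$ and $U=(U_0,U_1)\perp\!\!\!\perp X$.

Give $(V,Y)$ this same law. Let $g(y,\cdot)$ transpose $0$ and $1$ for $y\in E$, and be the identity otherwise. Since $\pi_0q_0=\pi_1q_1$ on $E$, the pair $(g(Y,V),Y)$ also has density $p$. This backward description is $\mathcal K$-regular. It is active because $\tau(1\mid y)$ equals $\pi_0$ on $E$ and $\pi_1\ne\pi_0$ elsewhere. This also proves the last assertion. □

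### Proof of Theorem 4.2

We use two classical results.

*Beurling's theorem* ([19]; see [20, Thm. 1.1]). Let $\mu$ be a finite complex measure on $\mathbb R$ with
$$\int_0^\infty\frac{1}{1+t^2}\log\frac1{|\mu|([t,\infty))}\,dt=\infty.$$
If $\hat\mu$ vanishes on a set of positive measure, then $\mu=0$.

*Wiener's lemma* [22, Ch. VIII]. If $k\in L^1$ and $\hat k$ has no zero on a compact set, then $1/\hat k$ agrees on that set with the Fourier transform of an $L^1$ function.

**Lemma A.1.** *Under Cond. 4.2, the members of $\mathcal Q_\theta$ are bounded, and $\mathcal Q_\theta$ is closed under convolution with finite measures. A member that vanishes on a set of positive measure is identically zero.*

*Proof.* By convexity, $\theta(t)/\log t$ has a limit in $[0,\infty]$ as $t\to\infty$. Cond. 4.2 forces the limit to be infinite, so $e^{-\theta(a|t|)/2}$ is integrable for every $a>0$. Thus each $q\in\mathcal Q_\theta$ has $\hat q\in L^1$ and is bounded. Its convolution with a finite measure is then continuous and integrable, and satisfies the same kind of Fourier bound.

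Since $\theta$ is nondecreasing, $\int_t^\infty|\hat q|\le K'e^{-\theta(at)/2}$. So the measure $\hat q(t)\,dt$ satisfies the integral condition of Beurling's theorem. Its Fourier transform is $2\pi q(-\,\cdot)$, which gives the last claim. □

*Part 1.* If densities $q,q'\in\mathcal Q_\theta$ satisfy $q=\lambda q'$ on a set of positive measure, Lemma A.1 gives $q=\lambda q'$ everywhere. Integrating gives $\lambda=1$. The lemma also gives $\mathcal K_k\subseteq\mathcal Q_\theta$, and rescaling only changes $a$.

*Part 2.* We construct a real $h\in L^1$ with $\int h=1$ such that $k*h$ has compact support.

Let $w(t)=2\theta(et)+\log(1+t^2)$ and $n_j=\lceil w(2^{j+1})\rceil$ for $j\ge0$. The function $w$ is nondecreasing and $\int_1^\infty w(t)t^{-2}dt<\infty$, so $\sum_jn_j2^{-j}<\infty$. Following Ingham's method, let $\nu$ be the law of a sum of independent variables, of which $n_j$ are uniform on $[-e2^{-j},e2^{-j}]$ for each $j$. Then $\nu$ is symmetric with compact support, so $\hat\nu$ is real and smooth with bounded derivative. For $2^j\le|t|<2^{j+1}$, each of the $n_j$ corresponding factors of $\hat\nu(t)$ has modulus at most $1/e$. Hence
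$$|\hat\nu(t)|\le e^{-w(|t|)}\qquad(|t|\ge1).$$

Put $F=\hat\nu^2/\hat k$. Convexity makes $\theta$ locally Lipschitz on $(0,\infty)$, with $0\le t\theta'(t)\le\theta(et)-\theta(t)$ a.e. In particular, $\theta'(t)\le e^{\theta(et)}$ for a.e. $t\ge1$. Therefore
$$|F(t)|+|F'(t)|\le K|\hat\nu(t)|e^{2\theta(e|t|)}\le\frac K{1+t^2}\qquad\text{for a.e. }|t|\ge1.$$

Let $\chi$ be smooth with compact support and equal to $1$ on $[-2,2]$. The function $(1-\chi)F$ and its weak derivative lie in $L^2$. By Plancherel's theorem and the Cauchy–Schwarz inequality, it is the Fourier transform of an $L^1$ function. So is $\chi F=(\chi\hat\nu^2)/\hat k$, by Wiener's lemma and the smoothness of $\chi\hat\nu^2$.

Thus $F=\hat h$ for some $h\in L^1$, which is real because $F$ is real and even. We have $\int h=F(0)=1$. Moreover, $k*h$ is a density of $\nu*\nu$, so it vanishes on a half-line $E=(t_0,\infty)$.

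Write $h=h^+-h^-$ and $a^\pm=\int h^\pm$, so that $a^+=a^-+1$. On $E$ we have $k*h^-=k*h^+>0$, which gives $a^->0$. The densities $q^\pm=k*h^\pm/a^\pm$ belong to $\mathcal K_k$, and $q^+=(a^-/a^+)q^-$ on $E$. So $\mathcal K_k$ is not rigid.

Apply the last construction in the proof of Thm. 4.1 with $q_0=q^+$ and $q_1=q^-$. Take independent $B_0\sim h^+/a^+$, $B_1\sim h^-/a^-$, $V\sim\pi$, and $U\sim k$, and let $H=(V,B_0,B_1)$. The two descriptions are realized by
$$X=V,\ \ Y=B_X+U\qquad\text{and}\qquad Y=B_V+U,\ \ X=g(Y,V).$$
Both have the form (3.3), and $g$ has one split, at $t_0$. □

### Proof of Theorem 4.3

By forward regularity, we may take each $p(x,\cdot)$ to be continuous.

*Case 1.* Independence and backward regularity give $p_Y\in\mathcal C$. By Eq. (A.1), the continuous function $p(x,\cdot)/p_Y$ equals $\tau(x\mid\cdot)$ a.e.

The values of $\tau$ lie in a countable compact set $\Lambda$. This is clear if there are finitely many fibers. If the fibers have at most $r$ elements, take the $r$-fold sumset of the countable compact set $\{0\}\cup\{\Pr(V=v)\}_v$.

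Since $\Lambda$ is closed, $p(x,y)/p_Y(y)\in\Lambda$ for every $y$. The range of this function is connected and countable, so it is a single point. Hence $\tau(x\mid\cdot)$ is a.e. constant for every $x$.

*Case 2.* Let $r(v,y)$ be the joint density of $(V,Y)$. It is continuous in $y$, and $r(v,y)\le K\Pr(V=v)$ for a constant $K$. For $n\in\mathbb Z$, define the closed set
$$Z_n=\{y:\ p(x,y)=r(x-n,y)\text{ for all }x\in\mathbb Z\}.$$
By Eq. (A.1), $y\in Z_{g_0(y)}$ for a.e. $y$. Fix $x_0$ with $\Pr(X=x_0)>0$, so that $p(x_0,\cdot)>0$.

The sets $Z_n$ are disjoint. Indeed, at a point $y$ in two of them, the sequence $r(\cdot,y)$ would be periodic, summable, and nonzero.

They are also locally finite. On a compact set, $p(x_0,\cdot)\ge\delta$ for some $\delta>0$. A set $Z_n$ can meet it only if $K\Pr(V=x_0-n)\ge\delta$, which holds for finitely many $n$.

Consequently $\bigcup_nZ_n$ is closed and dense, so it equals $\mathbb R^c$. Each $Z_n$ is then open, as the complement of the union of the others. By connectedness, only one is nonempty. Thus $g_0$ is a.e. constant, and the description is not active. □

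### Proof of Theorem 4.4

*Step 1: a countable family of functions.* Fix $x$, and write $\mathbf{pa}_i(y)$ for the parent values of node $i$ in the configuration $(x,y)$. Let $\ell_i(y)$ be the index of the leaf containing $\mathbf{pa}_i(y)$, and let
$$A(y)=\bigcap_{j\in D}\{h:g_j(\mathbf{pa}_j(y),h)=x_j\}.$$
The index $n(y)=(A(y),(\ell_i(y))_{i\in C})$ takes countably many values. For each such value $n=(A,\ell)$, define
$$\rho_n(u)=\mathbb E\Big[\mathbb I_A(H)\prod_{i\in C}k_i\big(u_i-b_i^{\ell_i}(H)\big)\Big],\qquad T_n(z)_i=z_i-f_i^{\ell_i}(\mathbf{pa}_i(z)),\qquad\psi_n=\rho_n\circ T_n.$$
Each $k_i$ is bounded, so the restriction of $\rho_n$ to an axis-parallel line is the convolution of some $k_i$ with a finite measure. By Lemma A.1, this restriction belongs to $\mathcal Q_\theta$.

Condition on $H$ and multiply the conditional densities in a topological order. With $(A,\ell)=n(y)$, this gives
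$$p(x,y_{C\setminus S}\mid do(Y_S=y_S))=\mathbb E\Big[\mathbb I_A(H)\prod_{i\in C\setminus S}k_i\big(y_i-f_i^{\ell_i}(\mathbf{pa}_i(y))-b_i^{\ell_i}(H)\big)\Big].\tag{A.2}$$
Taking $S=\emptyset$ yields
$$p(x,y)=\psi_{n(y)}(y)\quad\text{a.e.}\tag{A.3}$$

Now let $S$ be admissible. Hold $n=n(y)$ fixed and integrate $\psi_n(z_S,y_{C\setminus S})$ over $z_S$, using Tonelli's theorem. The factors with $i\notin S$ do not involve $z_S$. Integrate the variables in $S$ in reverse topological order. At its turn, $z_i$ appears only in its own factor, which integrates to one. What remains is the right side of Eq. (A.2), so
$$p(x,y_{C\setminus S}\mid do(Y_S=y_S))=\int\psi_{n(y)}(z_S,y_{C\setminus S})\,dz_S.\tag{A.4}$$
For $S=C$, both sides equal $\Pr(H\in A(y))=\int\rho_{n(y)}$.

*Step 2: cases (a) and (b).* We claim that every $\psi_n$ belongs to $\Psi$, and that a member of $\Psi$ vanishing on a set of positive measure is identically zero.

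In case (a), $T_n$ is a translation, so $\psi_n\in\Psi$. For the second claim, use induction on $c=|C|$, starting from Lemma A.1. Suppose that $\psi\in\Psi$ vanishes on a set $E$ of positive measure. By Fubini's theorem, the points of $\mathbb R^{c-1}$ above which $E$ has a section of positive measure form a set $E'$ of positive measure. By Lemma A.1, $\psi$ vanishes on $E'\times\mathbb R$. Apply the induction hypothesis to $\psi(\cdot,z_c)$ for each $z_c$.

In case (b), $\hat k_i$ decays exponentially. By Fourier inversion, $k_i$ extends to a bounded holomorphic function on a strip around $\mathbb R$. Hence $\rho_n$ is holomorphic on a product of strips. Since $T_n$ is real-analytic, so is $\psi_n$. The zero set of a nonzero real-analytic function on $\mathbb R^C$ is null, which proves the claim.

By Eq. (A.3) and countability, any branch agrees with some $\psi_n$ on a set of positive measure, and therefore equals it. Discard the following null sets:

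- the exceptional set of Eq. (A.3);
- the sets $\{\psi_n=p(x,\cdot)\}$ for those $\psi_n$ that are not branches;
- the sets $\{\psi_n=\psi_{n'}\}$ for those pairs that are distinct functions.

There are countably many of these sets. At every remaining $y$, the function $\psi_{n(y)}$ is the unique branch with value $p(x,y)$. Eq. (4.5) now follows from Eq. (A.4). Its right side depends only on the observational law, and $S=C$ gives the first assertion of the theorem.

*Step 3: case (c).* Number the continuous nodes $1,\dots,c$ in the given ordering, and mark the second model with primes. We claim that
$$\psi_n=\psi'_{n'}\text{ on a set of positive measure}\quad\Longrightarrow\quad\int\rho_n=\int\rho'_{n'}.\tag{A.5}$$

No leaf function in either model depends on $z_c$. For fixed $z_1,\dots,z_{c-1}$, the functions $\psi_n$ and $\psi'_{n'}$ are thus translates of restrictions of $\rho_n$ and $\rho'_{n'}$ to axis-parallel lines. They belong to $\mathcal Q_\theta$ as functions of $z_c$. By Fubini's theorem and Lemma A.1, they agree on $E'\times\mathbb R$ for a set $E'\subseteq\mathbb R^{c-1}$ of positive measure.

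Integrating over $z_c$ removes the $c$-th factor from each. We obtain two functions of the same form in $c-1$ variables that agree on $E'$. After $c$ such steps, we reach $\Pr(H\in A)=\Pr(H'\in A')$, which is (A.5).

Discard the null sets $\{\psi_n=\psi'_{n'}\}$ for the countably many pairs with different integrals. For almost every remaining $y$, Eq. (A.3) gives $\psi_{n(y)}(y)=\psi'_{n'(y)}(y)$, so $\int\rho_{n(y)}=\int\rho'_{n'(y)}$. By Step 1, these are the two values of $\Pr(X=x\mid do(Y=y))$. □

### Proof of Corollary 4.1

*Part 1.* By Thm. 4.4, the hypothesis holds in both models. Under $do(Y=y)$, recursive substitution writes $X_j$ as a function of $H$ and of those coordinates of $y$ that reach $j$ by a directed path with discrete intermediate nodes. So $i$ must be among them in both graphs. Acyclicity gives the last statement.

*Part 2.* Both models fall under case (a), with the level sets of $f_i$ as leaves. Let $r_i$ be the density of $b_i(H)+U_i$, and let $S=C\setminus\{i\}$. By Eq. (4.5) and Fubini's theorem, for a.e. $y_S$,
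$$r_i\big(\cdot-f_i(y_S)\big)=r_i'\big(\cdot-f_i'(y_S)\big)\quad\text{a.e.}$$
A probability density has no nonzero period, so at most one translation carries $r_i$ to $r_i'$. Hence $f_i-f_i'$ is a.e. constant. If a parent of $i$ in one graph were absent from the other, the first mechanism would be a.e. equal to a function of its other parents. □

### Proof of Theorem 5.1

The proof uses polynomial approximation and moment matching, as in [23]. Throughout, $K>1$ denotes a constant that depends only on $M$ and $\eta$ and may change from line to line.

*Upper bound.* Let $A=\{v:g(0,v)=x\}$ and $h(y)=\mathbb E[\mathbb I_A(V)e^{yB-B^2/2}]$. Then $p(x,\cdot)=h\phi$ on $I$, and $\tau(x\mid0)=\int_{\mathbb R}h\phi$.

The $j$-th Taylor coefficient of $h$ at zero has modulus at most $M^j/j!$. Let $R$ be the remainder after degree $n$. Using $\int|y|^j\phi\le\sqrt{2^jj!}$, we obtain
$$\sup_I|R|\le K^n/n!,\qquad\int_{\mathbb R}|R|\phi\le K^n/\sqrt{n!}.$$
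By the three-term recurrence, the absolute values of the coefficients of $P_j$ sum to at most $K^{j+1}$. Hence $\|w_n\|_{L^2(I)}\le K^n\sqrt{n!}$.

By orthonormality, $\int_Iw_nQ=\int_{\mathbb R}Q\phi$ for every polynomial $Q$ of degree at most $n$. Therefore
$$|\mathbb E\hat\Delta-\Delta|=\Big|\int_Iw_nR-\int_{\mathbb R}R\phi\Big|\le\frac{K^n}{\sqrt{n!}},\qquad
\operatorname{Var}\hat\Delta\le\frac2m\Big(\int_I\frac{w_n^2h}{\phi}+1\Big)\le\frac{K^nn!}m.$$
Since $n!\le\sqrt m<(n+1)!$, we have $n=o(\log m)$, $K^n=m^{o(1)}$, and $n!=m^{1/2+o(1)}$. The bound follows.

*Lower bound.* Relabel so that $x=1$. For even $n$, let $J\sim\mathrm{Binomial}(n,1/2)$ and put
$$B=\frac{JM}n,\qquad\kappa=\frac13+\frac B{3M},\qquad\xi=\gamma(-1)^Je^{B^2/2},\qquad\gamma=\frac13e^{-M^2/2}.$$
Then $\kappa\in[1/3,2/3]$ and $|\xi|\le1/3$. Given $B$, let $V_0$ and $V_1$ be Bernoulli variables with means $\kappa$ and $\kappa+\xi$.

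In the first model, $X=V_0$. Its law is that of a forward model, obtained by drawing $B$ given $X$. In the second, $X=V_1$ if $Y\in I$ and $X=V_0$ otherwise. This model belongs to $\mathcal P$.

The two joint densities agree outside $I$. On $I$, they differ by
$$\pm\,\mathbb E[\xi\,\phi(y-B)]=\pm\,\gamma\,\phi(y)\Big(\frac{1-e^{yM/n}}2\Big)^n,$$
which has modulus at most $(K/n)^n$. The first density is at least $1/K$ on $\{0,1\}\times I$. So the $\chi^2$-divergence of one observation is at most $(K_0/n)^{2n}$ for a constant $K_0$.

Let $G(b)=e^{b^2/2}$. The mean value theorem for $n$-th differences gives
$$\mathbb E\xi=\gamma\Big(\frac M{2n}\Big)^nG^{(n)}(\zeta)\quad\text{for some }\zeta\in[0,M].$$
The Taylor coefficients of $G$ are nonnegative, so $G^{(n)}(\zeta)\ge G^{(n)}(0)=(n-1)!!\ge\sqrt{(n-1)!}$. For large $n$, the second model therefore has
$$\Delta\ge\mathbb E\xi-(K/n)^n\ge K^{-n}n^{-n/2}.$$

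Choose the smallest positive even $n$ with $(K_0/n)^{2n}\le1/(m\log m)$. Then $n^{2n}=m^{1+o(1)}$, and hence $\Delta\ge m^{-1/4-o(1)}$. The $\chi^2$-divergence of the two samples is at most $(1+1/(m\log m))^m-1$, which tends to zero. So does their total variation distance. □
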